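# A Short Proof of the Curvature Guarantee for Greedy Regional Epidemic Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a fixed surveillance budget must decide how many tests each region receives. Neagu et al. model this decision by two objectives on the integer lattice and propose the algorithm LAMGREEDY. Their main theorem bounds its approximation ratio in terms of curvature, by appeal to a long analysis of modified greedy for submodular set functions. We give a self-contained proof with the same constant, for both objectives and every curvature in $(0,1]$. It is a single induction that removes the first greedy choice, and the inductive step is a tangent-line inequality. The proof also establishes the accompanying prevalence-based guarantee, although the curvature estimate originally offered for it fails for one of the two objectives.

**CCS Concepts:** • Theory of computation → Approximation algorithms analysis.

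**Keywords:** epidemic surveillance; submodular optimization; curvature; knapsack constraint

## 1 Introduction

Tests are scarce at the start of an outbreak, and their cost and yield vary between regions. Neagu, Keithley, Zan, Pemmaraju and Adhikari [10] allocate them with LAMGREEDY. This algorithm buys blocks of tests in order of marginal gain per unit cost, and then compares the result with the best single block. Their main theorem [10, Theorem 13] states that, at curvature $\kappa\in(0,1]$, it achieves the ratio

$$\alpha(\kappa)=\frac{1-e^{-\kappa z}}{\kappa},\qquad\text{where}\qquad \frac{1-e^{-\kappa z}}{\kappa}=\frac{1-z}{1+\kappa(1-z)}. \tag{1}$$

The root $z\in(0,1)$ exists and is unique, since on $[0,1]$ the left side increases from $0$ and the right side decreases to $0$.

*How much machinery does this guarantee need?* The proof in [10] reduces the problem to set functions and cites Wolsey [13] and Klimm and Knaack [8]. That route bounds the greedy set and the single element separately, and then balances the two bounds. With curvature, the first bound is laborious, because it records which greedy choices belong to the optimum throughout the run.

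We instead bound one weighted sum of the two candidates, against an arbitrary comparison set. This statement keeps its form after a greedy step, so only the first step needs to be examined. We make the following contributions.

- First, we prove the guarantee (1) from the definitions (Theorem 7). The whole greedy analysis consists of Lemmas 5 and 6.
- Second, the same proof allows $\kappa$ to be the prevalence-based estimate of [10], even when that estimate is below the total curvature.
- Finally, we record two supplements that the main proof does not use: a larger constant for LAMGREEDY, and a standard approximation scheme for these two objectives.

## 2 Related Work

Three bodies of work bear on our proof.

**Greedy Algorithms and Curvature:** Conforti and Cornuéjols [4] introduced total curvature and obtained the ratio $(1-e^{-\kappa})/\kappa$ under a cardinality constraint through a family of linear programs. We use their observation that a greedy element outside the optimum lowers the optimum's residual value by at most $\kappa$ times its own gain.

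The closest work to ours is by Klimm and Knaack [8, Section 3]. They derive two recursive bounds on the greedy gains, and prove a two-index inequality involving products and membership indicators by backward induction. They use the Weierstrass and arithmetic–geometric mean inequalities, and finish with a minimax over the budget spent. Lemmas 5 and 6 replace all of these steps. The version of [8] that we consulted has $2-(2-\kappa)z$ in place of the denominator $1+\kappa(1-z)$ in (1). The 2024 revision cited in [10] may differ.

**Modified Greedy without Curvature:** Balancing the greedy set against an element that does not fit goes back to Wolsey [13], whose ratio is $\alpha(1)\approx0.358$. For greedy that skips such elements, Cohen and Katzir [3] obtained $(e-1)/(2e-1)$ in a coverage setting. Later analyses reach $0.405$ [11], $0.427$ [6] and, with computer assistance, the exact ratio of about $0.42944$ [1]. These do not imply (1) for small curvature, since $\alpha(\kappa)\to1/2$ as $\kappa\to0$.

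**Lattice Optimization:** The block encoding in LAMGREEDY is due to Ene and Nguyen [5]. We verify the properties we need directly. Neagu et al. also combine this encoding with Yoshida's algorithm [14] to obtain a theoretical benchmark, which we discuss in Section 5.5.

## 3 Preliminaries

**Set Functions:** Let $E$ be a finite set with costs $c(u)>0$, and let $c(A)=\sum_{u\in A}c(u)$. We write $F(u)=F(\{u\})$ and $F(u\mid A)=F(A\cup\{u\})-F(A)$. Throughout, $F(\emptyset)=0$ and $F$ is *monotone submodular*: the gain $F(u\mid A)$ is nonnegative and does not increase as $A$ grows. The *residual function* $F_u(A)=F(A\cup\{u\})-F(u)$ on $E\setminus\{u\}$ has the same properties.

The *density* of $u$ is $F(u)/c(u)$. If $u$ is at least as dense as every element of a nonempty set $T$, then $F(T)\le\sum_{d\in T}F(d)$ gives

$$F(u)\ \ge\ \frac{c(u)}{c(T)}\,F(T). \tag{2}$$

**Greedy Sets:** Given a budget $B$, greedy starts from $G=\emptyset$. While some unchosen element fits the remaining budget, it adds one that maximizes $F(u\mid G)/c(u)$ among those that fit. Ties are broken arbitrarily, and any outcome is a *greedy set*. If the first choice is $u$, then $G\setminus\{u\}$ is a greedy set for $F_u$ with budget $B-c(u)$.

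**Curvature:** We use the classical notion and a weaker condition relative to one set. Similar relative notions appear in [2, 12].

**DEFINITION 1 (TOTAL CURVATURE [4]).** *The total curvature of $F$ is the least $\kappa_F\ge0$ such that $F(u\mid E\setminus\{u\})\ge(1-\kappa_F)F(u)$ for all $u\in E$.*

**DEFINITION 2 (BOUNDED PAIR).** *For $T\subseteq E$ and $\kappa\in(0,1]$, the pair $(F,T)$ is $\kappa$-bounded if*

$$F(d\mid A\cup T)\ge(1-\kappa)\,F(d\mid A)\qquad\text{for all }A\subseteq E\text{ and }d\notin A\cup T.$$

Restricting to sets $A$ that contain $u$ shows that $(F_u,T\setminus\{u\})$ is $\kappa$-bounded whenever $(F,T)$ is.

## 4 Problem Formulation

**Setup and Notation:** There are $K$ regions. Region $i$ has prevalence $p_i\in[0,1]$ and cost $c_i>0$ per test. Put $q_i=1-p_i$ and $b_i=\lfloor B/c_i\rfloor$. We discard regions with $b_i=0$, assume that some region remains, and set $0^0=1$. An allocation $\mathbf x\in\mathbb Z_+^K$ is feasible if $\sum_i c_ix_i\le B$.

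### 4.1 The Two Objectives

The detection likelihood (DLM) and the expected number of infected counties detected (ENCD) are

$$f(\mathbf x)=1-\prod_{i=1}^K q_i^{x_i},\qquad g(\mathbf x)=\sum_{i=1}^K\bigl(1-q_i^{x_i}\bigr).$$

We fix $h\in\{f,g\}$ and a feasible allocation $\mathbf x^*$ that maximizes $h$.

### 4.2 The Algorithm

LAMGREEDY splits each $b_i$ into positive integers $a_{ij}$ whose subset sums are exactly $0,1,\dots,b_i$. Any such splitting works below. For $2^m\le b_i<2^{m+1}$, the one in [5] takes a single $1$, the powers $2^0,\dots,2^{m-1}$, and the powers in the binary expansion of $b_i-2^m$. Every integer up to $2^m$ is a subset sum, and taking complements gives the rest.

Let $E'$ be the set of *blocks* $(i,j)$, with costs $a_{ij}c_i\le B$. For $S\subseteq E'$, put $x_i(S)=\sum_{j:(i,j)\in S}a_{ij}$ and $\tilde h(S)=h(\mathbf x(S))$. The map $S\mapsto\mathbf x(S)$ preserves cost and reaches every feasible allocation. We may therefore fix $O\subseteq E'$ with

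$$c(O)\le B,\qquad \tilde h(O)=h(\mathbf x^*).$$

> **Algorithm 1** LAMGREEDY [10]
>
> 1. Compute a greedy set $G$ for $\tilde h$ with budget $B$.
> 2. Find a block of largest value $M=\max_{u\in E'}\tilde h(u)$.
> 3. Return the allocation $\hat{\mathbf x}$ of the better candidate, so that $h(\hat{\mathbf x})=\max\{\tilde h(G),M\}$.

## 5 Approach

We first read submodularity and curvature off the marginal gains. We then give the induction.

### 5.1 Diminishing returns of the blocks

**LEMMA 3.** *The function $\tilde h$ is monotone submodular, and $\tilde h(\emptyset)=0$.*

PROOF. Clearly $h(\mathbf 0)=0$. For a block $u=(i,j)$, let $r_u=q_i^{a_{ij}}\in[0,1]$. For $u\notin A$,

$$\tilde h(u\mid A)=(1-r_u)\prod_d r_d, \tag{3}$$

where $d$ ranges over $A$ if $h=f$, and over the blocks of $A$ in region $i$ if $h=g$. This is nonnegative and does not increase as $A$ grows. ∎

### 5.2 Curvature and prevalence

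Two further quantities appear in [10]. The *lattice curvature* $\kappa_h$ on the box $\mathbf b=(b_1,\dots,b_K)$ is the least nonnegative number with $h(\mathbf b)-h(\mathbf b-\mathbf e_i)\ge(1-\kappa_h)h(\mathbf e_i)$ for every unit vector $\mathbf e_i$. The *prevalence estimate* is

$$\bar\kappa=1-(1-p_{\max})^{B/c_{\min}},\qquad p_{\max}=\max_i p_i,\quad c_{\min}=\min_i c_i.$$

**PROPOSITION 4.** *We have $\kappa_{\tilde h}\le\kappa_h$. If $\kappa\in(0,1]$ is at least $\min\{\kappa_{\tilde h},\bar\kappa\}$, then $(\tilde h,T)$ is $\kappa$-bounded for every $T$ with $c(T)\le B$.*

PROOF. One more test in region $i$ gains $p_i\prod_kq_k^{x_k}$ for $f$ and $p_iq_i^{x_i}$ for $g$. Both are nonincreasing in $\mathbf x$. Hence, for $u=(i,j)$,

$$\tilde h(u\mid E'\setminus\{u\})\ge a_{ij}(1-\kappa_h)h(\mathbf e_i)\ge(1-\kappa_h)\tilde h(u),$$

which is the first claim.

Now let $d\notin A\cup T$. If $\kappa\ge\kappa_{\tilde h}$, submodularity gives

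$$\tilde h(d\mid A\cup T)\ge\tilde h(d\mid E'\setminus\{d\})\ge(1-\kappa)\tilde h(d)\ge(1-\kappa)\tilde h(d\mid A).$$

Suppose instead that $\kappa\ge\bar\kappa$. By (3), passing from $A$ to $A\cup T$ multiplies the gain of $d$ by at least $\prod_{u\in T}r_u$. This product is at least $1-\bar\kappa$, because $T$ contains at most $B/c_{\min}$ tests. ∎

### 5.3 Our approach: induction on the first greedy choice

Fix $\kappa\in(0,1]$. Call $\psi:[0,1]\to\mathbb R$ *admissible* if it is concave and differentiable, $\psi(0)=0$, and $0\le\psi'\le1-\kappa\psi$. Such a function satisfies $\psi'\le1$ and $0\le\psi(s)\le s$.

We think of $\psi(t)F(T)$ as the value we should collect with a budget of $t\,c(T)$. The next lemma shows that one greedy step keeps this target within reach.

**LEMMA 5 (ONE STEP).** *Let $\psi$ be admissible, let $(F,T)$ be $\kappa$-bounded, and let $t\in[0,1]$. Suppose that $c(u)<t\,c(T)$ and that $u$ satisfies (2). Put $T'=T\setminus\{u\}$ and define $s$ by $s\,c(T')=t\,c(T)-c(u)$. Then $s\in[0,1]$ and*

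$$F(u)+\psi(s)F_u(T')\ \ge\ \psi(t)F(T).$$

PROOF. Let $a=c(u)/c(T)$. Since $a<t\le1$, the set $T'$ is nonempty and $s>0$. Put $\theta=\kappa$ if $u\notin T$, and $\theta=1$ if $u\in T$. We claim that

$$F_u(T')\ge F(T)-\theta F(u)\qquad\text{and}\qquad\psi(t)-\psi(s)\le a\bigl(1-\theta\psi(s)\bigr). \tag{4}$$

If $u\notin T$, the first inequality is Definition 2 with $A=\emptyset$. Also $s=t-a$, so concavity gives $\psi(t)-\psi(s)\le a\psi'(s)\le a(1-\kappa\psi(s))$.

If $u\in T$, the first inequality is an identity. Also $s=(t-a)/(1-a)\le t$, so $\psi(t)-\psi(s)\le t-s=a(1-s)\le a(1-\psi(s))$.

By (4), (2) and $0\le\theta\psi(s)\le1$,

$$\begin{aligned}F(u)+\psi(s)F_u(T')&\ge\psi(s)F(T)+\bigl(1-\theta\psi(s)\bigr)F(u)\\&\ge\bigl[\psi(s)+a(1-\theta\psi(s))\bigr]F(T)\ \ge\ \psi(t)F(T).\qquad∎\end{aligned}$$

**The choice of $\psi$.** Take $z$ and $\alpha=\alpha(\kappa)$ from (1), and put $\lambda=1/(1+\kappa(1-z))$. Then $\alpha=\lambda(1-z)=(1-\lambda)/\kappa$. Define

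$$\psi(t)=\begin{cases}\lambda t,&0\le t\le1-z,\\[2pt] \bigl(1-\lambda e^{-\kappa(t-1+z)}\bigr)/\kappa,&1-z\le t\le1.\end{cases} \tag{5}$$

The two pieces meet with value $\alpha$ and slope $\lambda=1-\kappa\alpha$. Thus $\psi$ is increasing and concave with $\psi'=\min\{\lambda,1-\kappa\psi\}$, so it is admissible. Moreover,

$$\psi(t)\le\lambda t,\qquad\psi(1)=\frac{1-\lambda}{\kappa}+\lambda\,\frac{1-e^{-\kappa z}}{\kappa}=(1+\lambda)\alpha. \tag{6}$$

**LEMMA 6 (WEIGHTED SUM).** *Let $G$ be a greedy set for $F$ with budget $B$, and let $M\ge0$ satisfy $F(d)\le M$ for all $d\in E$. If $(F,T)$ is $\kappa$-bounded, $t\in[0,1]$ and $t\,c(T)\le B$, then, with $\psi$ as in (5),*

$$F(G)+\lambda M\ \ge\ \psi(t)F(T).$$

PROOF. We use induction on $|E|$. The claim is trivial if $T=\emptyset$. Otherwise, let $u$ be a densest element of $E$, taken to be the first greedy choice if some densest element fits. Then (2) holds.

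If $c(u)\ge t\,c(T)$, then (2) and (6) give $\lambda M\ge\lambda F(u)\ge\lambda tF(T)\ge\psi(t)F(T)$.

If $c(u)<t\,c(T)$, then $u$ fits, so it is the first greedy choice. Take $T'$ and $s$ from Lemma 5. The pair $(F_u,T')$ is $\kappa$-bounded, $s\,c(T')\le B-c(u)$, and $F_u(d)\le F(d)\le M$ for all $d\ne u$. The induction hypothesis and Lemma 5 give

$$F(G)+\lambda M=F(u)+F_u(G\setminus\{u\})+\lambda M\ge F(u)+\psi(s)F_u(T')\ge\psi(t)F(T).\qquad∎$$

**THEOREM 7 (GUARANTEE FOR LAMGREEDY).** *Let $h\in\{f,g\}$, and let $\kappa\in(0,1]$ be at least $\min\{\kappa_{\tilde h},\bar\kappa\}$. Under any tie-breaking, Algorithm 1 returns a feasible allocation with*

$$h(\hat{\mathbf x})\ \ge\ \frac1\kappa\bigl(1-e^{-\kappa z}\bigr)\,h(\mathbf x^*),$$

*where $z$ is the root in (1). In particular, $\kappa$ may be any of $\kappa_{\tilde h}$, $\kappa_h$ and $\bar\kappa$ that is positive.*

PROOF. By Lemma 3 and Proposition 4, Lemma 6 applies with $F=\tilde h$, $T=O$ and $t=1$. With (6), this gives

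$$(1+\lambda)\,h(\hat{\mathbf x})\ge\tilde h(G)+\lambda M\ge\psi(1)\,\tilde h(O)=(1+\lambda)\,\alpha\,h(\mathbf x^*).\qquad∎$$

The choice $\kappa=\kappa_{\tilde h}$ is the inequality of [10, Theorem 13]. Proposition 4 and the other two choices give the conservative guarantees asserted at the end of that theorem. This completes the main proof.

### 5.4 A larger constant from the same step

Lemma 5 also combines with the known device of setting aside the costliest optimal element (see [6]). At $\kappa=1$, the result is the constant of Cohen and Katzir [3].

**THEOREM 8.** *Let $\varphi(t)=(1-e^{-\kappa t})/\kappa$. Under the hypotheses of Theorem 7,*

$$h(\hat{\mathbf x})\ge\frac{\varphi(1)}{1+\varphi(1)}\,h(\mathbf x^*),\qquad\text{and}\qquad\frac{\varphi(1)}{1+\varphi(1)}>\alpha(\kappa).$$

PROOF. The function $\varphi$ is admissible. Let $(F,T)$ be $\kappa$-bounded, let $t\in[0,1]$, and suppose that $t\,c(T)+c(d)\le B$ for all $d\in T$. We show by induction on $|E|$ that every greedy set satisfies $F(G)\ge\varphi(t)F(T)$.

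We may assume $T\ne\emptyset$. Each element of $T$ fits, so the first greedy choice $u$ satisfies (2). If $c(u)\ge t\,c(T)$, then $F(G)\ge F(u)\ge tF(T)\ge\varphi(t)F(T)$. Otherwise, take $T'$ and $s$ from Lemma 5. Then $s\,c(T')+c(d)\le B-c(u)$ for all $d\in T'$, so $F(G)\ge F(u)+\varphi(s)F_u(T')\ge\varphi(t)F(T)$.

The guarantee is trivial if $O=\emptyset$. Otherwise, apply the claim with $t=1$ to the set $T$ obtained by deleting a costliest block from $O$. This gives

$$h(\mathbf x^*)\le M+\tilde h(T)\le\bigl(1+1/\varphi(1)\bigr)h(\hat{\mathbf x}).$$

Finally, $e^{-\kappa z}=1-\kappa\alpha=\lambda$, so strict concavity of $\varphi$ yields

$$\varphi(1)=\varphi(z)+e^{-\kappa z}\varphi(1-z)>\alpha+\lambda(1-z)\varphi(1)=\alpha\bigl(1+\varphi(1)\bigr).\qquad∎$$

### 5.5 A theoretical benchmark via dynamic programming

A second algorithm in [10, Theorem 15] attains the ratio $1-\kappa/e-\epsilon$ by continuous greedy. We do not reanalyze that algorithm. For $f$ and $g$, the classical rounding scheme for knapsack problems [7, 9] already does better.

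**PROPOSITION 9.** *For $h\in\{f,g\}$ and $\epsilon\in(0,1)$, a feasible allocation of value at least $(1-\epsilon)h(\mathbf x^*)$ can be found with $O\bigl(K^4/\epsilon^2+(K^2/\epsilon)\log(1+\max_ib_i)\bigr)$ arithmetic operations and evaluations of powers and logarithms.*

PROOF. For $g$, put $w_i(x)=1-q_i^x$. For $f$, put $w_i(x)=-x\ln q_i$; if some $q_i=0$, one test there is already optimal. With $W(\mathbf x)=\sum_iw_i(x_i)$, we have $g=W$ and $f=1-e^{-W}$, respectively.

Let $L=\max_iw_i(b_i)\le W(\mathbf x^*)$, which we may assume is positive. Round each $w_i$ down to a multiple of $\epsilon L/K$. Each region then has $O(K/\epsilon)$ levels, and binary search finds the fewest tests that reach each one. Process the regions in turn, storing the least cost of each of the $O(K^2/\epsilon)$ total levels.

Rounding loses at most $\epsilon L$ in total, so the highest affordable level gives $W\ge(1-\epsilon)W(\mathbf x^*)$. The factor $1-\epsilon$ carries over to $f$ because $1-e^{-W}$ is increasing, concave and zero at $0$. ∎

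## 6 Discussion and Robustness

**The Stopping Rule:** As in [10], Algorithm 1 chooses among the blocks that still fit. The greedy procedure of [8, 13] instead halts when the densest element does not fit. Theorem 7 also holds if Step 1 uses that rule. In Lemma 6, take $u$ to be the first element examined, and the proof is unchanged. Theorem 8 does rely on continuing past blocks that do not fit.

**The Prevalence Estimate:** Proposition 8 of [10] asserts that $\kappa_f\le\bar\kappa$, but this can fail. With three regions, $c_i=B=1$ and $p_i=1/2$, we have $\kappa_f=\kappa_{\tilde f}=3/4$ and $\bar\kappa=1/2$. Total curvature measures the decay caused by filling every region at once. Our induction needs only the decay caused by one feasible set, which is why the guarantee with $\bar\kappa$ remains valid.

**Other Objectives:** Lemmas 5 and 6 use nothing specific to surveillance. They give the ratio $\alpha(\kappa)$ for every monotone submodular function with $F(\emptyset)=0$ and total curvature at most $\kappa$, once elements costing more than $B$ are removed.

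## 7 Conclusion

We proved the curvature guarantee for LAMGREEDY, for both surveillance objectives, from the single inequality $F(G)+\lambda M\ge\psi(t)F(T)$. Either the densest element is expensive and the singleton term suffices, or it fits and one greedy step leads to a smaller instance of the same inequality. Taking $t=1$ gives the constant of Neagu et al.
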